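\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\br}{\bar\rho_\kappa}

\begin{document}

\title{Poisson Bounds and BRAVO for the Outputs\\ of Markovian Queueing Networks with Reneging}
\author{Claude}
\date{Autonomous unpublished manuscript}
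\maketitle

\begin{abstract}
We study the stream of served customers leaving an open network of M/M/$s$+M stations with Markov routing. Suppose that reneging rates do not increase along routes and that the initial state is deterministic. We prove that monotone functionals of the output then satisfy the Poincar\'e and modified logarithmic Sobolev inequalities of a Poisson process, with the same constants. At every time and every load, the variance and moment generating function of the output count are therefore at most those of a Poisson variable with the same mean.
We then let a common reneging rate tend to zero, with unlimited buffers and fixed numbers of servers. The asymptotic index of dispersion has a limit, which is below one exactly when a critically loaded station feeds the output along a route free of overloaded stations. Throughput sensitivities determine the size of this BRAVO effect within a factor of two. For $n$ balanced stations in series the limit is an integrated covariance of the largest eigenvalue of a random matrix process, and it is asymptotic to a constant times $n^{-2/3}$.
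\end{abstract}

\section{Introduction}

A queue whose arrival rate matches its service capacity can have an unusually regular output. Nazarathy and Weiss \cite{NW} discovered this effect and named it BRAVO (Balancing Reduces Asymptotic Variance of Outputs). If $N(t)$ counts the served customers who leave during $(0,t]$, regularity is measured by the asymptotic index of dispersion
\begin{equation}\label{eq:D}
\cD=\lim_{t\to\infty}\frac{\var N(t)}{\E N(t)},
\end{equation}
which is $1$ for a Poisson stream. At balance, $\cD$ tends to $2/3$ in the M/M/1/K queue as $K\to\infty$ \cite{NW}, and equals $2(1-2/\pi)$ in the M/M/1 queue \cite{AMNW,NP}. In many-server queues with finite buffers under Halfin--Whitt scaling, its limit lies between $0.6$ and $2/3$ \cite{DLN}.

Daley, Nazarathy and Wang \cite{DNW} asked whether BRAVO survives reneging. The served customers are then a state-dependent thinning of all those who leave. These authors found a formula for $\cD$ for thinned counts in a finite birth--death process, and observed the effect numerically in the M/M/$s$/K+M queue. Their examples also show that a general thinned count can have $\cD$ on either side of $1$. For networks without reneging, Moka, Nazarathy and Scheinhardt \cite{MNS} computed the asymptotic variances of flows under stability, and pointed to critical loading as an open case.

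This paper treats reneging and networks together. Here there is in general no product form, and no explicit formula from which to start. We prove three results.

The first, Theorem~\ref{thm:poisson}, involves no limit. Burke's theorem \cite{Burke} and its network version say that the output of a stable, stationary Jackson network is Poisson. We show that an inequality remains in transient, critical and overloaded networks, and in the presence of reneging. It requires a deterministic initial state and reneging rates that do not increase along routes, and it permits finite buffers at stations fed only from outside. Under these conditions,
\[
\var N(t)\le \E N(t)\qquad\text{and}\qquad \E\,\e^{zN(t)}\le \exp\big((\e^z-1)\E N(t)\big)\quad\text{for all real }z.
\]
These bounds come from functional inequalities for the whole output process, whose constants do not depend on the network.

The second, Theorem~\ref{thm:bravo}, concerns unlimited buffers, fixed numbers of servers and a common reneging rate $\gamma\downarrow0$. It identifies the networks in which the limit $\cB$ of $\cD$ is less than $1$, and it gives balance a quantitative meaning. Let $\theta$ be the limiting throughput, $\alpha_i$ the marginal value of input at station $i$, and $\beta_i$ the marginal value of a relative increase in its capacity. Then
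\[
\sum_i\alpha_i\beta_i\ \le\ \theta(1-\cB)\ \le\ 2\sum_i\alpha_i\beta_i .
\]
Thus variance is reduced to the extent that more work and more capacity are both useful at the same station.

The third, Theorem~\ref{thm:line}, evaluates $\cB$ for $n$ balanced stations in series. For one station it is $1-4(1-\log2)/\pi$, so BRAVO does survive reneging. For long lines it is asymptotic to $n^{-2/3}$ times the integrated covariance of the Airy$_2$ process.

We use several earlier ideas. For Poisson processes the entropy inequality in Theorem~\ref{thm:poisson} is due to Wu \cite{Wu}, and Chafa\"{\i} \cite{Chafai} studied related inequalities for the M/M/$\infty$ queue. We adapt their use of convexity to customers who interact. The new step is that erasing one customer from the conditional mean of an increasing functional produces a supermartingale. The passage from entropy to Poisson tails follows Boucheron, Lugosi and Massart \cite{BLM}. Diffusion limits with reneging go back to Ward and Glynn \cite{WG} and, for networks, to Reed and Ward \cite{RW}. You \cite{You} recently studied the variance function of the single-station limit and the reduction that abandonment causes in it. The elimination of non-critical stations follows Chen and Mandelbaum \cite{CM}. The link between series of queues and random matrices comes from \cite{GW,Bar,OY,BJ}.

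Section~\ref{sec:main} states the results and Section~\ref{sec:proofs} proves them. Section~\ref{sec:ex} gives examples and notes what remains open.

\section{Setup and Main Results}\label{sec:main}

There are $n$ stations. Station $i$ has external Poisson arrivals at rate $\lambda_i\ge0$, and $s_i\in\{1,2,\dots,\infty\}$ exponential servers, each of rate $\nu_i>0$. Each customer waiting there reneges at rate $\gamma_i\ge0$ and is lost. A customer finishing service at $i$ moves to $j$ with probability $P_{ij}$, leaves and is counted with probability $q_i$, and otherwise leaves uncounted. The matrix $P$ has spectral radius less than one, and feedback is allowed.

A station $j$ with $\sum_iP_{ij}=0$ may have a finite capacity $K_j$, in which case arrivals that find it full are lost. All other buffers are unlimited. We write $Q(t)$ for the vector of numbers present and $N(t)$ for the number counted in $(0,t]$. We assume that
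\begin{equation}\label{eq:A}
\gamma_j\le\gamma_i\qquad\text{whenever }P_{ij}>0 .
\end{equation}
This holds for every Jackson network, for every network with a common reneging rate, and for the M/M/$s$/K+M queue.

Fix $T>0$. A \emph{record} is a finite counting measure on $\{1,\dots,n\}\times[0,T]$. The output record $\xi$ has a point at $(i,t)$ if a customer leaves station $i$ and is counted at time $t$. Write $\eta\preceq\eta'$ if $\eta(\{i\}\times[0,t])\le\eta'(\{i\}\times[0,t])$ for all $i$ and $t$. A record therefore increases when a point is added or moved earlier. A functional is \emph{monotone} if it is nondecreasing or nonincreasing in this order.

\begin{theorem}\label{thm:poisson}
Assume \eqref{eq:A} and let $Q(0)$ be deterministic. For every bounded, measurable, monotone functional $f$,
\begin{equation}\label{eq:poincare}
\var f(\xi)\le \E\sum_{\omega\in\xi}\big(f(\xi)-f(\xi-\delta_\omega)\big)^2 .
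\end{equation}
If also $\inf f>0$, then
\begin{equation}\label{eq:entropy}
\E\Big[f(\xi)\log\frac{f(\xi)}{\E f(\xi)}\Big]\le
\E\sum_{\omega\in\xi}\Big[f(\xi)\log\frac{f(\xi)}{f(\xi-\delta_\omega)}-f(\xi)+f(\xi-\delta_\omega)\Big].
\end{equation}
\end{theorem}

\subsection*{The Output Count}

\begin{corollary}\label{cor:count}
Under the assumptions of Theorem~\ref{thm:poisson}, put $m=\E N(T)$. Then
\begin{equation}\label{eq:mgf}
\var N(T)\le m,\qquad \log\E\,\e^{zN(T)}\le m(\e^z-1)\quad(z\in\mathbb R).
\end{equation}
Hence $\e^{k-m}(m/k)^k$ bounds $\PP\{N(T)\ge k\}$ for $k>m$, and bounds $\PP\{N(T)\le k\}$ for $0<k<m$.
\end{corollary}

\begin{proof}
The count is at most a constant plus a Poisson variable. Truncation and dominated convergence therefore allow $f=N(T)$ in \eqref{eq:poincare} and $f=\e^{zN(T)}$ in \eqref{eq:entropy}. The first choice gives the variance bound. With $\psi(z)=\log\E\,\e^{zN(T)}$, the second gives
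\[
z\psi'(z)-\psi(z)\le(z-1+\e^{-z})\psi'(z),
\]
that is, $(1-\e^{-z})\psi'\le\psi$. So $\psi(z)/(\e^z-1)$ is nonincreasing on each half-line, and it tends to $m$ at $0$. This proves \eqref{eq:mgf}. Markov's inequality with $\e^z=k/m$ gives the tail bounds.
\end{proof}

An initially empty network of infinite-server stations has Poisson output and gives equality in \eqref{eq:mgf}. The constants in Theorem~\ref{thm:poisson} are therefore best possible.

\subsection*{Slow Reneging}

Now let all buffers be unlimited, all $s_i$ finite, and all $\gamma_i=\gamma>0$. We let $\gamma\downarrow0$, with service capacities
\[
s_i\nu_i=\mu_i+b_i\sqrt\gamma ,
\]
where $\mu_i>0$, $b_i\in\mathbb R$ and all other parameters are fixed. Let $\theta_\gamma$ and $V_\gamma$ be the limits of $\E N(t)/t$ and $\var N(t)/t$ as $t\to\infty$, so that \eqref{eq:D} equals $\cD_\gamma=V_\gamma/\theta_\gamma$.

The traffic equations
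\begin{equation}\label{eq:traffic}
a_i=\lambda_i+\sum_jF_jP_{ji},\qquad F_i=\min(a_i,\mu_i),
\end{equation}
have a unique solution \cite{GM}. We assume that every $a_i>0$ and that $\theta:=\sum_iF_iq_i>0$. Let $\cU$, $\cC$ and $\cO$ be the sets of underloaded, critical and overloaded stations, where respectively $a_i<\mu_i$, $a_i=\mu_i$ and $a_i>\mu_i$.

Let $w_i$ be the probability that a customer who starts at $i$ and never reneges is counted without visiting $\cO$. In particular $w=0$ on $\cO$. Call the network \emph{balanced} if $w_i>0$ for some $i\in\cC$.

\begin{theorem}\label{thm:bravo}
Under these assumptions $\theta_\gamma\to\theta$, and the limits
\[
\cB=\lim_{\gamma\downarrow0}\cD_\gamma,\qquad
\beta_i=\lim_{\gamma\downarrow0}\nu_i\frac{\partial\theta_\gamma}{\partial\nu_i}
\]
exist. Let $\alpha$ be the unique solution of $F_i\big(q_i+(P\alpha)_i-\alpha_i\big)=\beta_i$, $1\le i\le n$. Then $\alpha,\beta\ge0$, and $\alpha_i=\lim_{\gamma\downarrow0}\partial\theta_\gamma/\partial\lambda_i$ whenever $\lambda_i>0$. Moreover
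\begin{equation}\label{eq:twosided}
\sum_{i\in\cC}\alpha_i\beta_i\ \le\ \theta(1-\cB)\ \le\ 2\sum_{i\in\cC}\alpha_i\beta_i ,
\end{equation}
and $\cB<1$ if and only if the network is balanced.
\end{theorem}

\subsection*{Stations in Series}

Consider the stationary Ornstein--Uhlenbeck process on $J\times J$ Hermitian matrices with correlation $\e^{-|t|}$, whose marginal law is the Gaussian unitary ensemble with entries of unit variance. Write $\Lambda_J(t)$ for its largest eigenvalue, and $\mathcal A$ for the Airy$_2$ process.

\begin{theorem}\label{thm:line}
In Theorem~\ref{thm:bravo}, take $n$ stations in series, with external arrivals only at the first, $\lambda_1=\mu_1=\dots=\mu_n$, $b=0$ and $q_n=1$. Then $\cB$ equals
\begin{equation}\label{eq:Bn}
\cB_n=\int_0^\infty\cov\big(\Lambda_{n+1}(0),\Lambda_{n+1}(t)\big)\,\dd t .
\end{equation}
In particular $\cB_1=1-4(1-\log2)/\pi$, and
\begin{equation}\label{eq:airy}
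\lim_{n\to\infty}n^{2/3}\cB_n=\int_0^\infty\cov\big(\mathcal A(0),\mathcal A(u)\big)\,\dd u\ \in(0,\infty).
\end{equation}
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

The first two subsections prove Theorem~\ref{thm:poisson}. The next three prove Theorem~\ref{thm:bravo}: we construct a reflection map, use it to express $\cB$ through a Brownian functional, and expand that functional in Wiener chaos. The last proves Theorem~\ref{thm:line}. Unit vectors are written $\be_i$, and $C,c$ are positive constants that may change from line to line.

\subsection*{The Value of an Extra Customer}

Let $f$ be bounded, measurable and nondecreasing. Let $\xi^{t,x}$ be the record produced during $(t,T]$ from state $x$ at time $t$, and put $H_t(x,\eta)=\E f(\eta+\xi^{t,x})$. Suppressing $t$ and $\eta$, define
\begin{align*}
\Delta_i(x)&=H_t(x+\be_i,\eta)-H_t(x,\eta),\\
\Delta_i^+(x)&=\sum_jP_{ij}\Delta_j(x)+q_i\big[H_t(x,\eta+\delta_{(i,t)})-H_t(x,\eta)\big].
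\end{align*}
These are the values of an extra customer who is at station $i$, and of one who has just finished service there.

\begin{lemma}\label{lem:extra}
Under \eqref{eq:A}, whenever $x+\be_i$ is a possible state,
\[
\Delta_i(x)\ge0\qquad\text{and}\qquad(\nu_i-\gamma_i)\Delta_i(x)\le\nu_i\Delta_i^+(x).
\]
\end{lemma}

\begin{proof}
Run the network $Q$ from $x$, and obtain the network started from $x+\be_i$ by adding a customer of lowest preemptive priority. This is the usual second-class particle coupling. At station $j$ the extra customer is served at rate $\nu_j$ while $Q_j<s_j$, and reneges at rate $\gamma_j$ otherwise. Suppose first that $i$ has an unlimited buffer.

Condition on the path of $Q$, on its record, and on the intended route $j_0=i,j_1,\dots,j_m$ of the extra customer, including whether the final departure would be counted. Let $\psi_l(u)\ge0$ be the conditional expected increase in $f$ due to this customer, if it is at stage $l$ of its route at time $u$. For the final stage put
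\[
\psi_{m+1}(u)=f(\eta+\xi^{t,x}+\delta_{(j_m,u)})-f(\eta+\xi^{t,x})
\]
if the departure is counted, and $\psi_{m+1}=0$ otherwise. This function is nonnegative and nonincreasing. With $j=j_l$ and $I(u)=\one\{Q_j(u)<s_j\}$,
\begin{equation}\label{eq:psi}
\psi_l(u)=\int_u^T\nu_jI(v)\exp\Big(-\int_u^v\big[\nu_jI(r)+\gamma_j(1-I(r))\big]\dd r\Big)\psi_{l+1}(v)\,\dd v .
\end{equation}

Suppose that $\e^{-\gamma_ju}\psi_{l+1}(u)$ is nonincreasing, as it is when $l=m$. Substituting $\psi_{l+1}(v)\le\e^{\gamma_j(v-u)}\psi_{l+1}(u)$ gives
\[
\psi_l(u)\le\psi_{l+1}(u)\int_u^T\nu_jI(v)\exp\Big(-(\nu_j-\gamma_j)\int_u^vI(r)\,\dd r\Big)\dd v .
\]
If $\nu_j>\gamma_j$, the integral is at most $\nu_j/(\nu_j-\gamma_j)$, so
\begin{equation}\label{eq:psiineq}
(\nu_j-\gamma_j)\psi_l\le\nu_j\psi_{l+1}.
\end{equation}
If $\nu_j\le\gamma_j$, this inequality is trivial. Differentiating \eqref{eq:psi} now gives, almost everywhere,
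\[
\psi_l'=\gamma_j\psi_l+I\big[(\nu_j-\gamma_j)\psi_l-\nu_j\psi_{l+1}\big]\le\gamma_j\psi_l .
\]
Thus $\e^{-\gamma_ju}\psi_l(u)$ is nonincreasing. By \eqref{eq:A} the same holds with $\gamma_{j_{l-1}}$ in place of $\gamma_j$, and the induction continues down to $l=0$. Since $\Delta_i(x)=\E\psi_0(t)$ and $\Delta_i^+(x)=\E\psi_1(t)$, the lemma follows.

If $K_i<\infty$, the two networks also merge when $Q_i$ reaches $K_i$ while the extra customer is at $i$. No route returns to such a station. The only change is that the integral for $\psi_0$ stops at the merging time, which preserves \eqref{eq:psiineq}.
\end{proof}

\subsection*{Erasing a Customer}

Label the initial customers and the admitted arrivals. Whenever a service completion or a reneging occurs at a station, let the affected label be chosen uniformly among \emph{all} labels at that station. This bookkeeping does not change the law of $(Q,\xi)$.

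Let $\xi_t$ be the record up to time $t$. Then $A(t)=H_t(Q(t),\xi_t)$ is a martingale in the labelled filtration, with $A(0)=\E f(\xi)$ and $A(T)=f(\xi)$. For a customer $c$ who enters at time $\tau_c$, and $t\ge\tau_c$, obtain $(Q^c(t),\xi^c_t)$ by erasing $c$. That is, remove $c$ from the state if it is present, and from the record if it has been counted. Put $A^c(t)=H_t(Q^c(t),\xi_t^c)$.

\begin{lemma}\label{lem:erase}
If $f$ is nondecreasing, then on $[\tau_c,T]$ the process $A^c$ is a supermartingale and $A^c\le A$.
\end{lemma}

\begin{proof}
The inequality follows from $\Delta_i\ge0$ and the monotonicity of $f$. By the backward equation, $A^c$ would have zero drift if $(Q^c,\xi^c)$ moved at the rates of the original network. It does so after $c$ has left.

While $c$ is at station $i$ with $k$ other customers, only the rates at $i$ can differ. If $k<s_i$, the others are served at total rate $k\nu_i$ and do not renege, as in the original network. If $k\ge s_i$, their total service and reneging rates are
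\[
\frac{k}{k+1}s_i\nu_i=s_i\nu_i-\frac{s_i\nu_i}{k+1},
\qquad
\frac{k}{k+1}\gamma_i(k+1-s_i)=\gamma_i(k-s_i)+\frac{s_i\gamma_i}{k+1}.
\]
Finally, if $k=K_i-1$, the presence of $c$ blocks arrivals. The drift of $A^c$ is therefore
\[
-\one\{k\ge s_i\}\frac{s_i}{k+1}\big[\nu_i\Delta_i^+-(\nu_i-\gamma_i)\Delta_i\big](Q^c-\be_i)
-\one\{k=K_i-1\}\lambda_i\Delta_i(Q^c).
\]
This is nonpositive by Lemma~\ref{lem:extra}, and $A^c$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Let $\Phi(x)$ be $x^2$ or $x\log x$, and put
\[
\Gamma(x,y)=\Phi(x)-\Phi(y)-\Phi'(y)(x-y).
\]
This is $(x-y)^2$ or $x\log(x/y)-x+y$. In both cases $\Gamma$ is nonnegative and jointly convex, and $\partial_y\Gamma=-\Phi''(y)(x-y)$.

The processes $A$ and $A^c$ take values in $[\inf f,\sup f]$, have integrable variation, and are absolutely continuous between jumps. As $A$ is a martingale, the chain rule gives
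\begin{equation}\label{eq:jumps}
\E\Phi(f(\xi))-\Phi(\E f(\xi))=\E\sum_{0<t\le T}\Gamma\big(A(t),A(t-)\big).
\end{equation}
On $\{\tau_c\le T\}$ the chain rule also gives
\begin{equation}\label{eq:chain}
\Gamma\big(A(T),A^c(T)\big)=\Gamma\big(A(\tau_c),A^c(\tau_c)\big)
+\int_{\tau_c}^T\partial_x\Gamma\,\dd A+\int_{\tau_c}^T\partial_y\Gamma\,\dd A^c+\sum_{\tau_c<t\le T}\mathcal R^c(t).
\end{equation}
Here derivatives are evaluated at left limits, and $\mathcal R^c(t)$ is the jump of $\Gamma(A,A^c)$ minus its linear approximation. Convexity gives $\mathcal R^c\ge0$.

The first integral has mean zero. If $f$ is nondecreasing, the second has nonnegative mean by Lemma~\ref{lem:erase}, since $\partial_y\Gamma\le0$. If $f$ is nonincreasing, apply that lemma to $-f$. Both signs reverse, and the mean is again nonnegative.

When $c$ itself moves or leaves, $A^c$ does not jump. As $\Gamma(\cdot,y)$ differs from $\Phi$ by an affine function, at these times
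\[
\mathcal R^c(t)=\Gamma\big(A(t),A(t-)\big).
\]
Also $A^c(\tau_c)=A(\tau_c-)$ if $\tau_c>0$. So the first term on the right of \eqref{eq:chain} is the term of \eqref{eq:jumps} for the arrival of $c$. For an initial customer it is simply nonnegative.

Every jump of $A$ is the arrival, move or departure of exactly one customer. Taking expectations in \eqref{eq:chain} and summing over $c$, we get
\[
\E\Phi(f(\xi))-\Phi(\E f(\xi))\le\E\sum_{c:\,\tau_c\le T}\Gamma\big(A(T),A^c(T)\big).
\]
Now $A^c(T)=f(\xi-\delta_\omega)$ if $c$ produced the point $\omega$, and $A^c(T)=A(T)$ if $c$ was not counted. The two choices of $\Phi$ give \eqref{eq:poincare} and \eqref{eq:entropy}.
\end{proof}

\subsection*{A Reflection Map}

From now on we work under the assumptions of Theorem~\ref{thm:bravo}. Put
\[
R=I-P^\top,\qquad o=(a-\mu)^+,\qquad \ell=(\mu-a)^+,
\]
so that $\lambda-R\mu=o-R\ell$. Let $\cI=\cU\cup\cC$ and $G=(R_{\cI\cI})^{-1}$. Thus $G_{ij}$ is the expected number of visits to $i$ by a route started at $j$, before it leaves $\cI$.

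We use the following facts \cite{HR}, \cite[Section~14.2]{Whitt}. For a c\`adl\`ag input $x$ with $x(0)=0$ there is a unique pair $(Z,L)$ such that $Z=x+RL\ge0$, $L$ is nondecreasing from $0$, and $L_i$ increases only when $Z_i=0$. The path $L$ is the least nondecreasing path from $0$ with $x+RL\ge0$. The map $x\mapsto(Z,L)$ is Lipschitz in the uniform norm on each interval $[0,u]$, with a constant depending only on $P$.

Let $(Z,L)$ be the solution for the input $x(u)+(o-R\ell)u/\eps$, and define
\[
\Psi_\eps(x)(u)=\big(Z(u)-ou/\eps,\ L(u)-\ell u/\eps\big).
\]
These maps are Lipschitz uniformly in $\eps>0$, and $\Psi_\eps(0)=0$.

\begin{lemma}\label{lem:map}
For continuous $x$ with $x(0)=0$, $\Psi_\eps(x)$ converges locally uniformly as $\eps\downarrow0$. The limit $\Psi(x)=(z,l)$ is Lipschitz in $x$, satisfies $z=x+Rl$, and has the following properties.
\begin{enumerate}
\item[(a)] $z_\cU=0$, $l_\cO=0$, $z_\cC\ge0$ and $l_\cC\ge0$. Also $l$ does not depend on $x_\cO$.
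\item[(b)] $l$ is convex and nonincreasing in $x$.
\item[(c)] If $k$ is continuous and nondecreasing from $0$, then $l[x-kR\be_i]\le l[x]+k\be_i$, with equality when $i\in\cU$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $x$ be Lipschitz in time. We have $(G_{\cC\cC})^{-1}=I-\widehat P^\top$, where $\widehat P$ describes the successive visits of a route to $\cC$ before it leaves $\cI$. Let $(z_\cC,l_\cC)$ solve the reflection problem with this matrix and input $(G_{\cC\cC})^{-1}(Gx_\cI)_\cC$. The solution is Lipschitz in time, as one sees by comparing the input with a stopped copy. Put
\[
z_\cU=0,\qquad l_\cU=(Gz_\cI-Gx_\cI)_\cU,\qquad l_\cO=0,\qquad z_\cO=(x+Rl)_\cO .
\]
Then $Gz_\cI=Gx_\cI+l_\cI$, so $z=x+Rl$. For small $\eps$, the path $z+ou/\eps$ is nonnegative and $l+\ell u/\eps$ is nondecreasing. The complementarity condition holds on each of $\cU,\cC,\cO$. By uniqueness, $\Psi_\eps(x)=(z,l)$ for small $\eps$.

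Density and the uniform Lipschitz bound give convergence for all continuous $x$. The construction gives (a) and the equality in (c). The least-path property gives (b) and the inequality in (c) for each $\eps$, and they pass to the limit.
\end{proof}

\subsection*{Passing to the Brownian Limit}

Index the types of transition by $\kappa$. Type $\kappa$ has rate $\rho_\kappa(Q)$, changes $Q$ by $v_\kappa$ and changes $N$ by $\chi_\kappa$. Its nominal rate $\br$ is given in the table.
\[
\begin{array}{l|ccc}
\text{type} & v_\kappa & \chi_\kappa & \br\\ \hline
\text{arrival at } i & \be_i & 0 & \lambda_i\\
\text{service at } i,\text{ move to } j & \be_j-\be_i & 0 & F_iP_{ij}\\
\text{service at } i,\text{ counted exit} & -\be_i & 1 & F_iq_i\\
\text{service at } i,\text{ uncounted exit} & -\be_i & 0 & F_i(1-q_i-\sum_jP_{ij})\\
\text{reneging at } i & -\be_i & 0 & o_i
\end{array}
\]
Let $M_\kappa$ be the compensated count of transitions of type $\kappa$.

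The total population is dominated by $\sum_is_i$ plus the population of an M/M/$\infty$ queue with arrival rate $\sum_i\lambda_i$ and service rate $\gamma$. Hence $Q$ is ergodic, with stationary law $\pi$ say, and every moment of $\rho_\kappa(Q)$ under $\pi$ is bounded as $\gamma\downarrow0$.

In the coupling of Lemma~\ref{lem:extra}, $\E_{x+\be_i}N(t)-\E_xN(t)$ is the probability that the extra customer is counted by time $t$. It increases with $t$, so $h(x)=\lim_t[\E_xN(t)-\E_0N(t)]$ exists and has increments in $[0,1]$. Put $d_\kappa(x)=\chi_\kappa+h(x+v_\kappa)-h(x)$. Letting $t\to\infty$ in the backward equation gives $\sum_\kappa\rho_\kappa d_\kappa\equiv\theta_\gamma$. Therefore
\begin{equation}\label{eq:M}
M(t):=N(t)-\theta_\gamma t+h(Q(t))-h(Q(0))=\sum_\kappa\int_0^td_\kappa(Q(r-))\,\dd M_\kappa(r),
\end{equation}
and $V_\gamma=\sum_\kappa\E_\pi[\rho_\kappa d_\kappa^2]$ from any fixed initial state.

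Put $m_\kappa^\gamma=\E_\pi[\rho_\kappa d_\kappa]$. Multiply the rates of some arrival or service types by $1+\delta$, and let $\pi'$ be the new stationary law. Since the new generator applied to $h$ has $\pi'$-mean zero, the throughput changes by $\delta\sum\E_{\pi'}[\rho_\kappa d_\kappa]$, summed over those types. Tightness and uniqueness give $\pi'\to\pi$ as $\delta\to0$. Thus
\begin{equation}\label{eq:sens}
\lambda_i\frac{\partial\theta_\gamma}{\partial\lambda_i}=m^\gamma_{\text{arrival at }i},\qquad
\nu_i\frac{\partial\theta_\gamma}{\partial\nu_i}=\sum_{\kappa\text{ a service at }i}m_\kappa^\gamma .
\end{equation}

To describe the limit, take independent two-sided standard Brownian motions $W_\kappa$, and put
\begin{equation}\label{eq:x}
B_\kappa(u)=\int_{-\infty}^{\log u}\e^r\,\dd W_\kappa(r),\qquad
x(u)=\sum_\kappa\sqrt{\br}\,v_\kappa B_\kappa(u)-Rbu .
\end{equation}
With $(z,l)=\Psi(x)$, define
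\begin{equation}\label{eq:Y}
Y(\tau)=q\cdot b+\e^{-\tau}\Big[\sum_\kappa\sqrt{\br}\,\chi_\kappa B_\kappa(\e^\tau)-q\cdot l(\e^\tau)\Big],
\qquad S_T=\int_0^TY(\tau)\,\dd\tau .
\end{equation}
The map $\Psi$ commutes with rescaling of space and of time. So $Y(\tau)$ is a fixed functional of the Brownian increments shifted by $\tau$, and $Y$ is stationary.

\begin{lemma}\label{lem:limit}
We have $\theta_\gamma\to\theta$. The following limits exist and satisfy
\[
\lim_{\gamma\downarrow0}V_\gamma=\lim_{T\to\infty}\frac{\var S_T}{T},\qquad
\lim_{\gamma\downarrow0}m_\kappa^\gamma=\lim_{T\to\infty}\frac{\cov\big(S_T,\sqrt{\br}\,W_\kappa(T)\big)}{T}.
\]
\end{lemma}

\begin{proof}
Run the network in stationarity on the whole time axis, and put $\eps=\sqrt\gamma$. Define
\[
\widehat Q(\tau)=\eps\big(Q(\tau/\gamma)-s\big)^+,\qquad
\widehat L_i(\tau)=\eps\int_0^{\tau/\gamma}\nu_i\big(s_i-Q_i(t)\big)^+\dd t,
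\]
together with $\widehat M_\kappa(\tau)=\eps M_\kappa(\tau/\gamma)$ and $\widehat N(\tau)=\eps(N(\tau/\gamma)-\theta\tau/\gamma)$. Then
\[
\dd\widehat Q=\Big(\frac{o-R\ell}{\eps}-Rb-\widehat Q\Big)\dd\tau+\sum_\kappa v_\kappa\,\dd\widehat M_\kappa+R\,\dd\widehat L-\eps\,\dd\big(Q(\tau/\gamma)\wedge s\big),
\]
and $\widehat L_i$ increases only when $\widehat Q_i=0$. Multiply by $\e^\tau$, integrate from $-\infty$, and set $u=\e^\tau$. The boundary term at $-\infty$ vanishes by stationarity, and we obtain
\begin{equation}\label{eq:prelimit}
\Big(u\widehat Q(\log u)-\frac{ou}{\eps},\ \int_{-\infty}^{\log u}\e^r\dd\widehat L(r)-\frac{\ell u}{\eps}\Big)=\Psi_\eps(x^\eps)(u).
\end{equation}
Here $x^\eps$ is given by \eqref{eq:x} with $\widehat M_\kappa$ in place of $\sqrt{\br}\,W_\kappa$, plus a term from $Q\wedge s$. Integration by parts bounds that term by $C\eps u$.

Likewise $Y^\eps(\tau)=\int_{-\infty}^\tau\e^{r-\tau}\dd\widehat N(r)$ is given by \eqref{eq:Y} with the same substitution, and with $l$ the second component of \eqref{eq:prelimit}. It satisfies
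\begin{equation}\label{eq:NY}
\widehat N(T)=Y^\eps(T)-Y^\eps(0)+S_T^\eps,\qquad S_T^\eps=\int_0^TY^\eps(\tau)\,\dd\tau .
\end{equation}

The martingale $\widehat M_\kappa$ has jumps of size $\eps$ and predictable variation $\int\rho_\kappa(Q(r/\gamma))\,\dd r$. The Burkholder--Rosenthal inequality bounds the supremum of $|x^\eps|$ on each compact interval in $L^4$, uniformly in $\eps$. By the Lipschitz property the same holds for \eqref{eq:prelimit}, and then for $Y^\eps$.

This has two consequences. First, taking $u=1$ gives $\E|Q(0)-o/\gamma|^2\le C/\gamma$. Since $h$ is Lipschitz,
\begin{equation}\label{eq:varh}
\var h(Q(0))\le C/\gamma .
\end{equation}
Second, $\eps\widehat Q\to o$ and $\eps\widehat L(\tau)\to\ell\tau$ locally uniformly in probability. So the predictable variation of $\widehat M_\kappa$ over an interval converges to $\br$ times its length.

Distinct types have no common jumps. The martingale functional central limit theorem therefore gives $(\widehat M_\kappa)\Rightarrow(\sqrt{\br}\,W_\kappa)$ on compact intervals. Times before $-r$ contribute $O(\e^{-r})$ to $x^\eps$ in $L^2$, uniformly in $\eps$. Lemma~\ref{lem:map} and the uniform Lipschitz bound now show that $(S_T^\eps,\widehat M_\kappa(T))$ converges in law to $(S_T,\sqrt{\br}\,W_\kappa(T))$. The $L^4$ bounds give convergence of second moments. Also $\E\widehat N(1)=(\theta_\gamma-\theta)/\eps$ is bounded, so $\theta_\gamma\to\theta$.

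By \eqref{eq:M}, \eqref{eq:NY}, \eqref{eq:varh} and stationarity,
\[
\big\|\eps M(T/\gamma)-(S_T^\eps-\E S_T^\eps)\big\|_2\le C,
\]
with $C$ independent of both $T$ and $\gamma$. The variable $\eps M(T/\gamma)$ has variance $V_\gamma T$, and its covariance with $\widehat M_\kappa(T)$ is $m_\kappa^\gamma T$. Hence the upper limits as $\gamma\downarrow0$ of
\[
\Big|\sqrt{V_\gamma}-\sqrt{\var S_T/T}\Big|\qquad\text{and}\qquad
\Big|m_\kappa^\gamma-\cov\big(S_T,\sqrt{\br}\,W_\kappa(T)\big)/T\Big|
\]
are at most $C/\sqrt T$. Letting $T\to\infty$ proves the existence and equality of the limits.
\end{proof}

\subsection*{A Chaos Expansion}

For $p\in\mathbb R^n$ put $g(p)=q+Pp-p$, and define the convex set
\[
\cP=\{p:\ p\ge0,\ g(p)\ge0,\ p_\cO=0,\ g(p)_\cU=0\}.
\]
Iterating $p_\cI\le q_\cI+P_{\cI\cI}p_\cI$ shows that $p\le w$ on $\cP$. Expanding the squares and using \eqref{eq:traffic},
\[
\sigma^2(p):=\sum_\kappa\br(\chi_\kappa+p\cdot v_\kappa)^2=\theta+2\sum_ia_ip_i^2-2\sum_iF_ip_i(q+Pp)_i .
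\]
For $p\in\cP$ we have $a_ip_i=F_ip_i$, so
\begin{equation}\label{eq:sigma}
\sigma^2(p)=\theta-2\sum_{i\in\cC}F_ip_ig_i(p)\le\theta .
\end{equation}

We use two standard facts \cite[Section~5.11]{Bog}, \cite[Section~1.2]{Nualart}. A square-integrable Brownian functional $S$ that is Lipschitz under Cameron--Martin shifts has a Malliavin derivative $DS$, which represents its directional derivatives almost surely. If $c_k$ is the variance of its component in the $k$th Wiener chaos, then
\begin{equation}\label{eq:chaos}
\var S=\sum_{k\ge1}c_k,\qquad \E\|DS\|^2=\sum_{k\ge1}kc_k,\qquad c_1=\|\E DS\|^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:bravo}]
Put $X=\sum_\kappa\sqrt{\br}\,v_\kappa W_\kappa$. This Brownian motion has nonsingular covariance. Indeed, if $p\cdot v_\kappa=0$ whenever $\br>0$, averaging over the service types at each station gives $Pp=p$, so $p=0$.

The variable $-q\cdot l(\e^\tau)$ is a functional of $X$ that is Lipschitz under Cameron--Martin shifts. Write its derivative with respect to $X$ at time $r<\tau$ as $\e^rp(r,\tau)$. Then
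\[
D_{\kappa,r}Y(\tau)=\sqrt{\br}\,\e^{r-\tau}\big(\chi_\kappa+p(r,\tau)\cdot v_\kappa\big)\one\{r<\tau\}.
\]
Add a nonnegative drift to $X_i$. Parts (b) and (a) of Lemma~\ref{lem:map} give $p_i\ge0$, with equality on $\cO$. Add instead a nonnegative drift in the direction $-R\be_i$. Part (c) gives $-p\cdot R\be_i\ge-q_i$, that is $g_i(p)\ge0$, with equality on $\cU$. Using a countable dense set of drifts, we conclude that $p(r,\tau)\in\cP$ almost surely, for almost every $r$.

Put $m(r)=\int_0^T\e^{r-\tau}\one\{r<\tau\}\dd\tau$. Then $0\le m\le1$ and $\int m=T$. By convexity of $\cP$,
\[
D_{\kappa,r}S_T=\sqrt{\br}\,m(r)\big(\chi_\kappa+\bar p(r)\cdot v_\kappa\big)\qquad\text{for some }\bar p(r)\in\cP .
\]
Let $c_k$ now refer to $S_T$. From \eqref{eq:sigma} and \eqref{eq:chaos} we get $\sum_kkc_k\le\theta T$. Consequently
\begin{equation}\label{eq:c12}
c_1\le\var S_T\le\tfrac12(c_1+\theta T),\qquad \var S_T\le\theta T-c_2 .
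\end{equation}

\emph{The first chaos.} By stationarity $\E p(r,\tau)$ is a function $p^*(\tau-r)$. Put $\alpha=\int_0^\infty\e^{-t}p^*(t)\,\dd t\in\cP$. For $0<r<T$,
\[
\E D_{\kappa,r}S_T=\sqrt{\br}\,(\chi_\kappa+\alpha\cdot v_\kappa)+O(\e^{r-T}),
\]
and for $r<0$ this expectation is $O(\e^r)$. So $c_1/T\to\sigma^2(\alpha)$, and Lemma~\ref{lem:limit} gives $m_\kappa^\gamma\to\br(\chi_\kappa+\alpha\cdot v_\kappa)$.

By \eqref{eq:sens}, $\beta_i$ exists and equals $F_ig_i(\alpha)\ge0$, and $\partial\theta_\gamma/\partial\lambda_i\to\alpha_i$ when $\lambda_i>0$. Thus $\alpha$ is the vector in the theorem. By \eqref{eq:sigma}, $\sigma^2(\alpha)=\theta-2\sum_\cC\alpha_i\beta_i$, so the first part of \eqref{eq:c12} gives \eqref{eq:twosided}. If the network is not balanced, then $\alpha_\cC\le w_\cC=0$, and $\cB=1$.

\emph{The second chaos.} Suppose that $w_i>0$ for some $i\in\cC$. Since $R^\top w=q$ on $\cI$ and $l_\cO=0$, we have $w\cdot z=w\cdot x+q\cdot l$. Hence $Y(\tau)$ is an affine functional of $W$ minus
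\[
\Xi(\tau)=\e^{-\tau}\,w\cdot z(\e^\tau).
\]
By Lemma~\ref{lem:map}, $\Xi(\tau)$ is nonnegative and convex in $W$. For $j\in\cI$, $G_{ij}>0$ implies $w_j>0$. So for some $c>0$,
\begin{equation}\label{eq:lower}
w\cdot z\ge c\,(Gz_\cI)_i=c\big((Gx_\cI)_i+l_i\big)\ge c\,(Gx_\cI)_i .
\end{equation}

Let $\zeta_k$ be the increment of $(GX_\cI)_i$ over $[k,k+1]$, normalized to be standard normal. The function $y\mapsto\E[\Xi(\tau)\mid\zeta_0=y]$ is convex, Lipschitz and nonnegative. For $\tau\ge1$ it tends to infinity with $y$, by \eqref{eq:lower}, so it is not affine.

Gaussian integration by parts expresses $\E[\Xi(\tau)(\zeta_0^2-1)]$ as the integral of the normal density against the second derivative of this function. That expectation is therefore nonnegative for every $\tau$, and positive for $\tau\ge1$. Let $\delta>0$ be its integral over $1\le\tau\le2$. Affine functionals are orthogonal to $\zeta_k^2-1$, so stationarity gives
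\[
\E\big[S_T(\zeta_k^2-1)\big]\le-\delta\qquad\text{for integers }0\le k\le T-2 .
\]
The variables $(\zeta_k^2-1)/\sqrt2$ are orthonormal in the second chaos, so $c_2\ge(T-2)\delta^2/2$. The second part of \eqref{eq:c12} gives $\theta\cB\le\theta-\delta^2/2$, and $\cB<1$.
\end{proof}

\subsection*{The Largest Eigenvalue}

Put $\mathcal A_J(u)=J^{1/6}\big(\Lambda_J(uJ^{-1/3})-2\sqrt J\big)$. Let $\phi$ be the standard normal density, and $H_k$ the orthonormal Hermite polynomials in $L^2(\phi)$. We use three known results.
\begin{enumerate}
\item[(i)] The finite-dimensional distributions of $\mathcal A_J$ converge to those of $\mathcal A$ \cite{TW,AvM}.
\item[(ii)] $\PP\{|\mathcal A_J(0)|>y\}\le C\e^{-cy}$, uniformly in $J$ and $y\ge0$. This follows from \cite{LR} for $y\le2J^{2/3}$, and from Gaussian concentration for larger $y$.
\item[(iii)] With $t_k=\sqrt{4k+2}$, the Hermite function estimates of \cite{AW} give, for $x\ge0$,
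\[
H_k(x)^2\phi(x)\le Ct_k^{-1/2}\big(t_k^{-1/3}+|x-t_k|\big)^{-1/2}\exp\big(-c\,t_k^{1/2}((x-t_k)^+)^{3/2}\big).
\]
\end{enumerate}
To integrate the limit in (i) over all time lags, we need a bound that is uniform in $J$.

\begin{lemma}\label{lem:cov}
For all $J$ and all $u\ge1$, $\ 0\le\cov(\mathcal A_J(0),\mathcal A_J(u))\le Cu^{-3/2}$.
\end{lemma}

\begin{proof}
The eigenvalues are $J$ non-colliding Ornstein--Uhlenbeck processes. Their semigroup has an orthonormal eigenbasis indexed by the $J$-element sets $E\subset\{0,1,\dots\}$. With $E_0=\{0,\dots,J-1\}$, the eigenfunction is
\[
\det[H_k(x_j)]_{k\in E,\,j\le J}\big/\det[H_k(x_j)]_{k\in E_0,\,j\le J}.
\]
Its decay rate is $\sum_Ek-\sum_{E_0}k=\sum_{k\in E\triangle E_0}d_k$, where $d_k=|k-J+\frac12|$. In particular the autocovariance at a fixed lag is a nonnegative quadratic form.

Fix $a=2\sqrt J+yJ^{-1/6}$. By Andr\'eief's identity, the coefficient of $\one\{\Lambda_J\le a\}$ in this basis is
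\[
\Theta_E=\det\Big[\int_{-\infty}^aH_kH_j\,\phi\Big]_{k\in E,\ j\in E_0}.
\]
Put $h_k=H_k\one_{(a,\infty)}$. We claim that
\begin{equation}\label{eq:minor}
|\Theta_E|\le\prod_{k\in E\triangle E_0}\|h_k\| .
\end{equation}
Let $U:\mathbb R^{E_0}\to L^2(\phi)$ send $\be_j$ to $h_j$. The matrix for $E_0$ is $I-U^*U$, which is positive definite. The row for an index $k\ge J$ is $-U^*h_k$. Multiply the matrix for $E$ on the right by $(I-U^*U)^{-1}$, and use $U(I-U^*U)^{-1}=(I-UU^*)^{-1}U$. This gives
\[
|\Theta_E|=\Theta_{E_0}\Big|\det\big[\langle h_k,(I-UU^*)^{-1}h_j\rangle\big]_{k\in E\setminus E_0,\ j\in E_0\setminus E}\Big| .
\]
The eigenvalues of $(I-UU^*)^{-1}$ are at least $1$, and their product is $1/\Theta_{E_0}$. Each exterior power of this operator therefore has norm at most $1/\Theta_{E_0}$. Hadamard's inequality now gives \eqref{eq:minor}.

Let $t=uJ^{-1/3}$, and let $C_y(u)$ be the autocovariance of $\one\{\Lambda_J\le a\}$ at lag $t$. Put $\Sigma=\sum_k\|h_k\|^2\e^{-td_k}$. Grouping the sets $E$ by $m=|E\setminus E_0|$ and using \eqref{eq:minor}, we get $C_y(u)\le\sum_{m\ge1}(\Sigma^m/m!)^2$. Since also $C_y(u)\le1$, it follows that $C_y(u)\le2\Sigma^2$.

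For $a\ge0$, integrating (iii) gives $\|h_k\|^2\le C\big[t_k^{-2/3}+t_k^{-1/2}((t_k-a)^+)^{1/2}\big]$. When $k\ge J/2$ this implies
\[
\|h_k\|^2\le CJ^{-1/3}\big(1+|y|+d_kJ^{-1/3}\big)^{1/2}.
\]
The last bound also holds when $a<0$ or $k<J/2$, because $\|h_k\|\le1$ and the right side is then bounded below. As $u\ge1$, we have $d_kJ^{-1/3}\le td_k$. Using $\sum_k\e^{-td_k/2}\le4/t$,
\[
\Sigma\le CJ^{-1/3}(1+|y|)^{1/2}\sum_k\e^{-td_k/2}\le C(1+|y|)^{1/2}/u .
\]

Thus $C_y(u)\le C(1+|y|)u^{-2}$, while (ii) gives $C_y(u)\le C\e^{-c|y|}$. Their geometric mean with weights $3/4$ and $1/4$ gives $C_y(u)^{1/2}\le Cu^{-3/4}\e^{-c|y|}$. Finally, $\mathcal A_J=\int(\one\{y\ge0\}-\one\{\mathcal A_J\le y\})\,\dd y$. Minkowski's inequality for the quadratic form yields
\[
\cov\big(\mathcal A_J(0),\mathcal A_J(u)\big)^{1/2}\le\int C_y(u)^{1/2}\dd y\le Cu^{-3/4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:line}]
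Rescale time so that $\lambda_1=1$. All stations are critical, so $\Psi$ is the ordinary reflection map. Let $B_0$ be the process in \eqref{eq:x} for arrivals, and $B_i$ the one for services at station $i$. These are independent standard Brownian motions evaluated at time $u^2/2$. With $y_0=B_0$ and $y_i=B_i-l_i$, one-dimensional reflection gives
\[
y_i(u)=\inf_{0\le v\le u}\big[y_{i-1}(v)+B_i(u)-B_i(v)\big],\qquad Y(\tau)=\e^{-\tau}y_n(\e^\tau).
\]
By \cite{OY,BJ}, this iterated infimum of $n+1$ independent standard Brownian motions has the same law, as a process, as the smallest eigenvalue of Hermitian Brownian motion of size $n+1$. The time change $\e^{2\tau}/2$ and the factor $\sqrt2\,\e^{-\tau}$ turn Hermitian Brownian motion into our stationary matrix process. Hence $Y$ has the law of $-\Lambda_{n+1}/\sqrt2$. Lemma~\ref{lem:limit} gives $\cB_n=2\int_0^\infty\cov(Y(0),Y(t))\,\dd t$, which is \eqref{eq:Bn}.

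With $J=n+1$, a change of variables gives
\[
J^{2/3}\cB_n=\int_0^\infty\cov\big(\mathcal A_J(0),\mathcal A_J(u)\big)\,\dd u .
\]
By (i) and (ii) the integrand is bounded and converges pointwise. Lemma~\ref{lem:cov} and dominated convergence give \eqref{eq:airy}, with a finite limit. The limit is positive because the limiting covariance is nonnegative, continuous, and positive at $0$.

For $n=1$, the formula for the eigenvalues of a $2\times2$ matrix gives $\Lambda_2=(\zeta+|\mathbf Z|)/\sqrt2$. Here $\zeta$ and $\mathbf Z$ are independent standard Ornstein--Uhlenbeck processes in dimensions one and three. With $\varrho=\e^{-t}$, the Laguerre expansion of $|\mathbf Z|$ gives the classical product moment
\[
\E\big[|\mathbf Z(0)||\mathbf Z(t)|\big]=\frac8\pi\,{}_2F_1\big(-\tfrac12,-\tfrac12;\tfrac32;\varrho^2\big)
=\frac2\pi\Big[3\sqrt{1-\varrho^2}+(1+2\varrho^2)\frac{\arcsin\varrho}{\varrho}\Big].
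\]
Therefore
\[
\cB_1=\frac12+\frac1\pi\int_0^1\Big[3\frac{\sqrt{1-\varrho^2}-1}{\varrho}+\frac{\arcsin\varrho-\varrho}{\varrho^2}+2\arcsin\varrho\Big]\dd\varrho .
\]
The three terms integrate to $3(\log2-1)$, $\log2+1-\pi/2$ and $\pi-2$. This gives $\cB_1=1-4(1-\log2)/\pi$.
\end{proof}

\section{Examples and Illustrations}\label{sec:ex}

\subsection*{A Single Station}

\begin{example}
{\bf The M/M/$s$/K+M queue.}
This is Example~1 of \cite{DNW}. Corollary~\ref{cor:count} shows that $\cD\le1$ for every choice of its parameters. Now take $K=\infty$, fix $s$ and the load $\rho=\lambda/(s\nu)$, and let $\gamma\downarrow0$. Theorems~\ref{thm:bravo} and~\ref{thm:line} give
\[
\lim_{\gamma\downarrow0}\cD_\gamma=
\begin{cases}
1,&\rho\ne1,\\
1-4(1-\log2)/\pi\approx0.6093,&\rho=1.
\end{cases}
\]
The same number arises in \cite{DLN} from a different limit, that of many servers and negligible waiting room. It is smaller than both $2/3$ and $2(1-2/\pi)$.

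To illustrate \eqref{eq:twosided}, take $s=\lambda=\nu=1$. Differentiating the birth--death stationary law gives $\partial\theta_\gamma/\partial\lambda=\pi_0\,\E Q$, and conservation of flow gives $\pi_0=\gamma\,\E(Q-1)^+$. By the proof of Lemma~\ref{lem:limit}, $\sqrt\gamma\,Q$ converges, along with its mean, to the modulus of a standard normal variable. So $\alpha=2/\pi$ and $\beta=1-2/\pi$, and \eqref{eq:twosided} places $\cB$ between $0.537$ and $0.769$.
\end{example}

\subsection*{Networks}

\begin{example}
{\bf A production guarantee from the mean alone.}
Suppose that a network satisfies the assumptions of Theorem~\ref{thm:poisson} and has expected output $100$ over some period. By Corollary~\ref{cor:count}, the probability that it produces at most $70$ is at most $\e^{-30}(10/7)^{70}<0.007$. The bound does not depend on the number of stations, their loads, or the amount of rework.
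\end{example}

\begin{example}
{\bf Where balance is visible.}
Take two stations in series, count the exits from the second, and let $\gamma\downarrow0$ as in Theorem~\ref{thm:bravo}. If $\lambda_1=\mu_1<\mu_2$, then $\cB<1$, so an underloaded station passes the effect on. If $\lambda_1=\mu_1>\mu_2$, then $\cB=1$, so an overloaded station hides it. If $\lambda_1>\mu_1=\mu_2$, then again $\cB<1$, because the saturated first station supplies the second at exactly its capacity.
\end{example}

\subsection*{Limits of the Results}

Theorem~\ref{thm:poisson} concerns departures after service, and it does not extend to every thinned count. Example~2 of \cite{DNW} retains arrivals with a probability that grows with congestion, and there $\cD$ can exceed $1$. We do not know whether Corollary~\ref{cor:count} remains true when reneging rates increase along routes, or when interior stations have finite buffers. Reaching a station earlier can then be harmful, and the proof of Lemma~\ref{lem:extra} breaks down. Finally, Theorem~\ref{thm:poisson} holds for any numbers of servers, but Theorems~\ref{thm:bravo} and~\ref{thm:line} keep them fixed. They do not evaluate the joint limit in $s$ and $K$ suggested in \cite{DNW}.

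\end{document}
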